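# Inverting a Tree Matrix by One Change of Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact kernel regression is expensive because it requires the inverse of a large matrix. Cohen and Osborne make it linear-time for the product of a binary tree kernel and any finite-dimensional kernel. Their main theorem is that, for almost every symmetric tree matrix $\mathcal T$, the inverse of $\mathcal T+I$ is again a symmetric tree matrix plus $I$, computable in linear time. We give a simpler proof. Multiplication by a tree matrix is described by two linear equations, and one change of variable turns them into the two equations for the inverse. We use no Woodbury identity, no partial inverses, and no induction on sparsity patterns. The exceptional set and the time and space bounds are unchanged, and the node matrices may be singular or indefinite. The same calculation gives the determinant and the Gaussian process posterior. We also prove the accompanying pruning bound by a short counting argument.

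**Keywords:** Gaussian processes, tree matrices, hierarchical matrices, Riccati transformation, fast linear algebra

## 1 Introduction

Conditioning a Gaussian process (GP) on $n$ observations costs $O(n^3)$ time by general-purpose methods, so large datasets call for kernels with special structure. Cohen and Osborne (n.d.) supply one such family. They multiply a $z$-dimensional kernel by the binary tree kernel of Cohen et al. (2022), and store the kernel matrix as a *tree matrix*, a sum of low-rank terms indexed by the $t$ nodes of a tree. Their method rests on their Theorems 6 and 7: almost everywhere, $(\mathcal T+I)^{-1}-I$ is another symmetric tree matrix, and it can be found in $O((n+tz)z^2)$ time and $O((n+tz)z)$ space.

Their proof adds the nodes one at a time and updates an $n\times n$ inverse with the Woodbury identity. It must then show that the updates form a tree matrix. This takes an induction on the supports of the new factors, a calculation showing that those factors are nested, and a further calculation of their inner products with the old factors.

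We avoid these steps by looking at how a tree matrix acts on a vector. The product $\mathcal Tx$ is computed by passing a vector $p$ up the tree and a vector $u$ down it. For a suitable block-diagonal $C$, the vectors $p+Cu$ and $u$ are the two passes of a second tree matrix, applied to $x+\mathcal Tx$. Since $u$ has not changed, neither has the output. So the second matrix sends $x+\mathcal Tx$ to $\mathcal Tx$, and a subtraction recovers $x$. Equations 7 and 8 below are the whole verification.

Section 4 proves the main theorem in full and can be read alone. Sections 5 and 6 recover the complexity bounds for regression. No proof relies on a result of Cohen and Osborne.

## 2 Preliminaries

Consider a zero-mean GP with kernel $k$ and noise variance $\lambda>0$. Let $X$ be $n$ training locations with targets $y$, and let $X'$ be $m$ test locations. Writing $K$ for matrices of kernel values, the predictive mean and covariance are (Rasmussen and Williams, 2006)

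$$\mu=K_{X'X}(K_{XX}+\lambda I)^{-1}y,\tag{1}$$

$$\Sigma=K_{X'X'}-K_{X'X}(K_{XX}+\lambda I)^{-1}K_{XX'}+\lambda I.\tag{2}$$

We count arithmetic operations and stored numbers. We write $|M|$ for a determinant, $M\succeq0$ for a symmetric positive semidefinite matrix, and $[\![\cdot]\!]$ for an indicator.

## 3 Related Work

Tree matrices are close relatives of hierarchically semiseparable (HSS) matrices, for which linear-time inversion is well established. Gillman et al. (2012) obtain it by applying a variant of the Woodbury identity at each level of the tree. Their Lemma 3.1 inverts a compressed block that would be singular here whenever a leaf has fewer than $z$ rows. Chen et al. (2017) and Chen and Stein (2017) build kernels from the similar class of recursively low-rank matrices. Theorem 3 of the latter shows that this class is closed under inversion when certain blocks are invertible. Chandrasekaran et al. (2007) solve HSS systems by treating the two passes of multiplication as a sparse linear system, which is also our starting point. Dewilde and Chandrasekaran (2006) give an HSS analogue of Equation 3.

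The change of variable comes from control theory, where it is called the Riccati transformation or sweep method (Bryson and Ho, 1969). Chou et al. (1994) triangularize the smoothing equations of a Gaussian process on a tree in this spirit. Luettgen and Willsky (1995) show that the smoothing error of such a process is a process of the same kind, which is the probabilistic counterpart of the positive semidefinite case below.

The substitution is therefore classical, and our algorithm is Cohen and Osborne's Algorithm 2, rearranged. Our contribution is the proof. Once multiplication is written as Equation 4, the substitution establishes their theorem directly, with no probabilistic model and no rank or positivity assumption.

## 4 Tree Matrix Inversion

We first recall Cohen and Osborne's representation, labelling each $B$ matrix by the child it belongs to.

**Definition 1 (Symmetric Tree Matrix)** *Take a rooted binary tree with $t$ nodes, and assign each of $n$ rows to a leaf. Each node $s$ carries a symmetric $A_s\in\mathbb R^{z\times z}$, and each non-root node carries $B_s\in\mathbb R^{z\times z}$. Each leaf carries $V_s\in\mathbb R^{n\times z}$, which is zero outside that leaf's rows. For an internal node, let $V_s=\sum_c V_cB_c$, summing over its children. The matrix represented is*

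$$\mathcal T=\sum_s V_sA_sV_s^\top.$$

We collect these data into three block matrices, with blocks indexed by nodes:

- $A$ is block diagonal, with blocks $A_s$.
- $B$ has $B_c$ in position $(c,\mathrm{parent}(c))$, and zeros elsewhere.
- $L$ is $n\times tz$. Its block $s$ is $V_s$ if $s$ is a leaf, and zero otherwise.

Listing parents before children makes $B$ strictly triangular, so $|I-B|=1$. The block row $U$ of all the $V_s$ satisfies $U=L+UB$. Hence

$$\mathcal T=UAU^\top=L(I-B)^{-1}A(I-B^\top)^{-1}L^\top.\tag{3}$$

Equivalently, $\mathcal Tx=Lu$, where $p$ and $u$ are the unique solutions of

$$p=B^\top p+L^\top x,\qquad u=Bu+Ap.\tag{4}$$

The first equation is solved from leaves to root and the second from root to leaves, in $O(nz+tz^2)$ time.

Algorithm 1 computes the data of a second tree matrix. We say it *succeeds* if every $G_s$ is invertible.

---

**Algorithm 1** One pass from leaves to root.

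**Require:** a symmetric tree matrix $\mathcal T$

**Ensure:** $(\mathcal T+I)^{-1}=I-\hat{\mathcal T}$

For each node $s$, children before parents:

1. $C_s\leftarrow V_s^\top V_s$ if $s$ is a leaf. Otherwise $C_s\leftarrow\sum_c\hat B_c^\top C_cB_c$, summing over its children.
2. $G_s\leftarrow I+A_sC_s$.
3. $\hat A_s\leftarrow G_s^{-1}A_s$ and, unless $s$ is the root, $\hat B_s\leftarrow G_s^{-1}B_s$.

**Return** $\hat{\mathcal T}$, which has the tree and leaf matrices of $\mathcal T$, with $\hat A_s,\hat B_s$ in place of $A_s,B_s$.

---

**Theorem 2 (Inversion)** *Fix the tree, the leaf matrices, and the $B_s$. Algorithm 1 succeeds for Lebesgue-almost every choice of symmetric $A_s$, and for every choice with all $A_s\succeq0$. Whenever it succeeds, $\mathcal T'=-\hat{\mathcal T}$ is a symmetric tree matrix and*

$$(\mathcal T+I)^{-1}=\mathcal T'+I.$$

**Proof** *Success and symmetry.* Each $|G_s|$ is a rational function of the entries of $A$, defined and equal to $1$ at $A=0$. So it vanishes only on a null set. The identities

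$$\hat B_s^\top C_sB_s=\hat B_s^\top(C_s+C_sA_sC_s)\hat B_s,\qquad \hat A_s=G_s^{-1}(A_s+A_sC_sA_s)G_s^{-\top}\tag{5}$$

show, from the leaves up, that every $C_s$ and $\hat A_s$ is symmetric. Thus $-\hat{\mathcal T}$ is a symmetric tree matrix, with node matrices $-\hat A_s$. If all $A_s\succeq0$, the first identity also keeps $C_s\succeq0$. Then $|G_s|=|I+C_s^{1/2}A_sC_s^{1/2}|\ge1$, so no step fails.

*The inverse.* Assemble $\hat A$ and $C$ like $A$, and $\hat B$ like $B$. The matrix $L^\top L$ is block diagonal because leaves share no rows. So is $\hat B^\top CB$, because no node has two parents. The algorithm therefore says

$$(I+AC)\hat A=A,\qquad (I+AC)\hat B=B,\qquad C=L^\top L+\hat B^\top CB.\tag{6}$$

Take any $x$, let $p$ and $u$ solve Equation 4, and set

$$\hat p=p+Cu,\qquad \hat x=x+Lu=(I+\mathcal T)x.$$

Adding $ACu$ to both sides of $u=Bu+Ap$ gives $(I+AC)u=Bu+A\hat p$. That is,

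$$u=\hat Bu+\hat A\hat p.\tag{7}$$

Substituting $u=Bu+Ap$ into $\hat p$ gives $\hat p=(I+CA)p+CBu$. By Equation 6, then, $\hat B^\top\hat p=B^\top p+(C-L^\top L)u$. Subtracting this from $\hat p=p+Cu$ leaves

$$\hat p-\hat B^\top\hat p\;=\;p-B^\top p+L^\top Lu\;=\;L^\top\hat x.\tag{8}$$

Equations 7 and 8 are Equation 4 for the matrix $\hat{\mathcal T}$ and the input $\hat x$. Hence $\hat{\mathcal T}\hat x=Lu=\hat x-x$. This says $(I-\hat{\mathcal T})(I+\mathcal T)x=x$ for every $x$. ■

Cohen and Osborne compute the same $C_s$ and invert $I+C_sA_s=G_s^\top$, so their exceptional set is exactly ours.

**Theorem 3 (Inversion Runtime)** *Algorithm 1 takes $O((n+tz)z^2)$ time and $O((n+tz)z)$ space.*

**Proof** Each row contributes one $z\times z$ outer product to the $C_s$ of its leaf, for $O(nz^2)$ time in total. Each node then needs a constant number of $z\times z$ products and inversions, for $O(tz^3)$ time in total. We store $n$ rows of length $z$ and a constant number of $z\times z$ matrices per node. ■

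The determinant, which is needed for the likelihood, comes within the same bounds.

**Proposition 4 (Determinant)** *Whenever Algorithm 1 succeeds, $|\mathcal T+I|=\prod_s|G_s|$.*

**Proof** Let $W=(I-B)^{-1}A$. The first equality in Equation 8 holds for any $p$, provided $u=Wp$. Therefore

$$(I-\hat B^\top)(I+CW)=I-B^\top+L^\top LW.$$

Take determinants, using $|I-B|=|I-\hat B|=1$ and Sylvester's identity $|I+PQ|=|I+QP|$. By Equation 3, the right side gives $|I+\mathcal T|$. The left side gives $|I+AC(I-B)^{-1}|=|I+AC-B|$. This last matrix is block triangular, with diagonal blocks $G_s$. ■

## 5 Regression with the Dot Binary Tree Kernel

We now apply the calculation to Cohen and Osborne's kernel. Each location $x$ comes with a string of $q$ bits, whose first $j$ bits are written $x^{\le j}$, and a feature vector $f(x)\in\mathbb R^z$.

**Definition 5 (Dot Binary Tree Kernel)** *For weights $w_1,\dots,w_q\ge0$,*

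$$k(x_1,x_2)=f(x_1)^\top f(x_2)\sum_{j=1}^q w_j\,[\![x_1^{\le j}=x_2^{\le j}]\!].$$

Let $K$ be the kernel matrix of all $N=n+m$ locations. We represent it as they do. Start with every location at the root, read the bit positions in order, and split a leaf whenever its members disagree on the current bit. This takes $O(Nq)$ time and gives $t<2N$ nodes.

Let $d(s)$ be the length of the longest prefix shared by the locations under $s$, with $d(\mathrm{parent}(\mathrm{root}))=0$. Use the $f(x_i)^\top$ as the rows of the leaf matrices, and set

$$B_s=I,\qquad A_s=\big(w_{d(\mathrm{parent}(s))+1}+\dots+w_{d(s)}\big)I.$$

The nodes contributing to an entry are the common ancestors of its two locations. Together they count each weight along the shared prefix once. So this tree matrix is $K$, and all $A_s\succeq0$.

Cohen and Osborne obtain $\Sigma$ by inverting, taking a submatrix, and inverting again. One run of Algorithm 1 is enough.

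**Proposition 6 (Regression Runtime)** *Given $K$ as a tree matrix with $t$ nodes and all $A_s\succeq0$, we can compute $\mu$ and $\mathrm{diag}(\Sigma)$ in $O((N+tz)z^2)$ time and $O((N+tz)z)$ space.*

**Proof** Let $D$ be diagonal, with $1/\lambda$ at training rows and $0$ at test rows. Run Algorithm 1 on $K$, using $C_s=V_s^\top DV_s\succeq0$ at the leaves, and call the result $\hat K$. It succeeds as before. The only change in Equations 6–8 is that $L^\top L$ becomes $L^\top DL$ and $\hat x$ becomes $x+DLu$. The conclusion $\hat K\hat x=Lu$ now reads $\hat K(I+DK)=K$, or

$$\hat K=K-\lambda^{-1}\hat K_{\cdot X}K_{X\cdot}.\tag{9}$$

The training columns of this equation give $\lambda^{-1}\hat K_{\cdot X}=K_{\cdot X}(K_{XX}+\lambda I)^{-1}$. Substituting back and comparing with Equations 1 and 2,

$$\mu=\lambda^{-1}\hat K_{X'X}\,y,\qquad \Sigma=\hat K_{X'X'}+\lambda I.$$

So $\mu$ takes one multiplication by $\hat K$, with $y$ padded by zeros.

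For the diagonal, set $H_{\rm root}=\hat A_{\rm root}$ and $H_c=\hat A_c+\hat B_cH_{\mathrm{parent}(c)}\hat B_c^\top$. Let row $i$ belong to leaf $s$, and let $v_i$ be that row of $V_s$. Expanding $v_iH_sv_i^\top$ lists the contributions to $\hat K_{ii}$ of $s$ and its ancestors, and no other node contributes. These calculations take $O(tz^3+Nz^2)$ time and $O(tz^2+N)$ further space. ■

Since $t<2N$, regression takes $O(N(q+z^3))$ time and $O(N(q+z^2))$ space on any dataset.

## 6 Pruning

Cohen and Osborne save a factor of $z$ by turning each maximal subtree with at most $z$ locations into a leaf. Here is one way to do so. Suppose the subtree at $s$ has $\ell\le z$ locations, with feature matrix $\Phi\in\mathbb R^{\ell\times z}$. Let $R\succeq0$ be the $\ell\times\ell$ sum of its nodes' contributions. Replace the subtree by a leaf with

$$V_s=\begin{pmatrix}I_\ell&0\end{pmatrix}\text{ on its own rows},\qquad A_s=\begin{pmatrix}R&0\\0&0\end{pmatrix},\qquad B_s=\begin{pmatrix}\Phi\\0\end{pmatrix}.$$

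The new leaf contributes $R$, and $V_sB_s$ is unchanged, so the matrix is still $K$.

Each entry of $R$ is a feature inner product times a difference of two partial sums of $w$. Visiting each pair of locations at its lowest common ancestor computes $R$ in $O(\ell^2z)$ time, which totals $O(Nz^2)$ over the new leaves. Until pruning is finished, we store multiples of the identity as scalars.

It remains to count the leaves. Let the $N$ strings be independent and infinite. Suppose that, given the bits before it, each bit is $1$ with probability $\beta(\text{prefix})\in[\alpha,1-\alpha]$, for a fixed function $\beta$ and some $\alpha>0$. Finite strings can be extended with fair bits. Let $N_\sigma$ count the strings with prefix $\sigma$, and let $\sigma^-$ be $\sigma$ without its last bit. Call a nonempty $\sigma$ *terminal* if $N_\sigma\le z<N_{\sigma^-}$.

The number $F$ of terminal prefixes is the quantity bounded in Cohen and Osborne's Theorems 10 and 13. For $N>z$, each string almost surely has exactly one terminal prefix. Strings with the same terminal prefix share a leaf of the pruned tree, so that tree has at most $F$ leaves.

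**Theorem 7 (Prunability)** *For $N>z$, $\mathbb E F\le N/(\alpha z)$.*

**Proof** Let $\pi_j$ be the $\mathrm{Binomial}(v,\gamma)$ probabilities, with $v>z$ and $\gamma\ge\alpha$. Summing $(1-\gamma)j\pi_j=\gamma(v-j+1)\pi_{j-1}$ over $1\le j\le z$ gives

$$(1-\gamma)\sum_{j\le z}j\pi_j=\gamma\sum_{j<z}(v-j)\pi_j\ge\gamma\sum_{j\le z}(z-j)\pi_j.$$

Rearranging,

$$\sum_{j\le z}j\pi_j\ge\gamma z\sum_{j\le z}\pi_j\ge\alpha z\sum_{j\le z}\pi_j.\tag{10}$$

Given $N_{\sigma^-}=v>z$, the count $N_\sigma$ has such a distribution. Averaging over $v>z$,

$$\mathbb E\big[N_\sigma[\![\sigma\text{ is terminal}]\!]\big]\ge\alpha z\,\Pr(\sigma\text{ is terminal}).$$

Now sum over $\sigma$. The left sides total at most $N$, because no string has two terminal prefixes. The right sides total $\alpha z\,\mathbb EF$. ■

The first inequality in Equation 10 is Cohen and Osborne's Lemma 12. Summing directly and then counting replaces the inductions in their Lemmas 11 and 12 and Theorems 10 and 13.

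Under this distribution, the pruned tree has $\mathbb E\,t\le2N/(\alpha z)$. By Proposition 6, regression takes expected time $O(N(q+z^2/\alpha))$ and expected space $O(N(q+z/\alpha))$, which are their bounds.

## 7 Conclusion

The inversion theorem for tree matrices follows from the substitution $\hat p=p+Cu$ in the equations for matrix-vector multiplication. The same substitution yields the determinant and the GP posterior. The algebra uses the tree only to make $B$ and $\hat B$ triangular and to make $L^\top L$ and $\hat B^\top CB$ block diagonal, so it applies unchanged when nodes have any number of children.

## References

Arthur E. Bryson and Yu-Chi Ho. *Applied Optimal Control*. Blaisdell, 1969.

Shivkumar Chandrasekaran, Patrick Dewilde, Ming Gu, William Lyons, and Timothy Pals. A fast solver for HSS representations via sparse matrices. *SIAM Journal on Matrix Analysis and Applications*, 29:67–81, 2007.

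Jie Chen and Michael L. Stein. Linear-cost covariance functions for Gaussian random fields. arXiv:1711.05895, 2017.

Jie Chen, Haim Avron, and Vikas Sindhwani. Hierarchically compositional kernels for scalable nonparametric learning. *Journal of Machine Learning Research*, 18, 2017. arXiv:1608.00860.

Kenneth C. Chou, Alan S. Willsky, and Ramine Nikoukhah. Multiscale systems, Kalman filters, and Riccati equations. *IEEE Transactions on Automatic Control*, 39(3):479–492, 1994.

Michael K. Cohen and Michael A. Osborne. A linear-time, infinite-dimensional extension of any finite-dimensional kernel. Manuscript, n.d.

Michael K. Cohen, Samuel Daulton, and Michael A. Osborne. Log-linear-time Gaussian processes using binary tree kernels. In *Advances in Neural Information Processing Systems*, volume 35, pages 8118–8129, 2022.

Patrick Dewilde and Shivkumar Chandrasekaran. A hierarchical semi-separable Moore–Penrose equation solver. In *Wavelets, Multiscale Systems and Hypercomplex Analysis*. Birkhäuser, 2006.

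Adrianna Gillman, Patrick M. Young, and Per-Gunnar Martinsson. A direct solver with $O(N)$ complexity for integral equations on one-dimensional domains. *Frontiers of Mathematics in China*, 7:217–247, 2012. arXiv:1105.5372.

Mark R. Luettgen and Alan S. Willsky. Multiscale smoothing error models. *IEEE Transactions on Automatic Control*, 40(1):173–175, 1995.

Carl Edward Rasmussen and Christopher K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
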